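# Local minimization of non-Lipschitz least-squares models: a polynomial-time support shrinking algorithm and a barrier at group size two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of computing a local minimizer of a non-Lipschitz regularized least-squares model whose objective value does not exceed that of a given point. When every group is a single coordinate, we solve it in polynomial time, with no assumption on the measurement matrix or its conditioning. The result covers the $\ell_2$-$\ell_q$ model and anisotropic non-Lipschitz total variation. It rests on a hidden convexity: within an orthant, a sublevel set is either convex or contains a segment leading to a smaller support. This tractability ends at groups of size two. For the $\ell_2$-$\ell_{p,q}$ model with such groups, the same problem is NP-hard when $p=1$ or $p=2$, and finding an approximate stationary point is CLS-hard for every rational $p\ge1$.

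## 1. Introduction

We study the computational complexity of the group sparse model
$$
\min_{x\in\mathbb R^n}\ \mathcal E(x)=\tfrac12\|Ax-b\|^2+\alpha\sum_{g\in\mathcal G}\psi(\|x_g\|_p),\tag{1.1}
$$
where $\mathcal G$ is a partition of the coordinates, $\alpha>0$, $p\ge1$, and $\psi$ is concave with $\psi'(0+)=+\infty$. The choice $\psi(t)=t^q$, $0<q<1$, gives the $\ell_2$-$\ell_{p,q}$ model. When all groups are singletons, (1.1) is the case $D=I$ of
$$
\min_{x\in\mathbb R^n}\ \mathcal E(x)=\tfrac12\|Ax-b\|^2+\alpha\sum_{i=1}^r\psi(|D_ix|),\qquad \ker A\cap\ker D=\{0\},\tag{1.2}
$$
where $D_i$ is the $i$th row of $D$. With a difference operator $D$, this is the anisotropic total variation model of non-convex image restoration [23].

Global minimization is strongly NP-hard already for the $\ell_2$-$\ell_q$ model [7]. On the other hand, $x=0$ is always a local minimizer of (1.1). The meaningful task, and the one for which practical algorithms are used, is to improve an initial guess such as a lasso solution. Given rational data, a rational point $x^0$ and a tolerance $\varepsilon\in(0,1)$, all in binary, we therefore consider two problems.

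- **(LM)** Find a point within distance $\varepsilon$ of a local minimizer $x^*$ satisfying $\mathcal E(x^*)\le\mathcal E(x^0)$.
- **(SP)** Find $x$ with $\mathcal E(x)\le\mathcal E(x^0)+\varepsilon$ and $\operatorname{dist}(0,\partial\mathcal E(x))\le\varepsilon$.

Many algorithms converge to stationary points of (1.1). They include the proximal gradient method [17], reweighted least squares with thresholding [12], and the FITS$^3$ algorithm of Zhao, Dong, Zhao and Wu [25], which is the starting point of this work. The last two rely on the lower bound theory [9, 12, 23] and discard small groups permanently. These convergence theorems give no bound on the work in terms of the size of the instance.

Worst-case bounds have been studied separately. Ge, Jiang and Ye [14] obtained $O(\varepsilon^{-1}\log\varepsilon^{-1})$ iterations for linearly constrained $\ell_q$ minimization. Bounds $O(\varepsilon^{-2})$ and $O(\varepsilon^{-3/2})$ for scaled stationarity appear in [4, 5], and high-order methods for group terms appear in [8]. The closest result is that of Ge, He and He [13], who reach an $\varepsilon$-KKT point of the $\ell_2$-$\ell_q$ model in $O(\log\varepsilon^{-1})$ iterations. Their hidden constant depends on the magnitudes of the data and can be exponential in the input length.

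For general non-convex problems, this gap is not expected to close. Finding a KKT point of a quadratic program is CLS-complete [11], finding a second-order stationary point under constraints is PLS-complete [20], and approximating a local minimizer is NP-hard [1]. Here $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ is the class that captures gradient descent [10]. To our knowledge, neither a polynomial-time algorithm nor a hardness result was known for (LM) or (SP).

We prove the following.

1. For model (1.2), both problems are solvable in polynomial time (Theorem 4.4). The main hypothesis is that $\psi''$ is strictly concave. It holds for both regularizers listed in [25], namely $t^q$ and $\log(1+t^q)$.
2. For the $\ell_2$-$\ell_{p,q}$ model with groups of size two, (LM) is NP-hard for $p\in\{1,2\}$, and (SP) is CLS-hard for every rational $p\ge1$ (Theorem 5.3).
3. Both problems are also hard for singleton groups once $|x_i|^q$ is replaced by its usual Lipschitz approximation (Corollary 5.4).

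Thus the non-Lipschitz point, usually treated as the main difficulty of these models, is what makes the scalar model tractable.

Section 2 fixes notation and collects known results. Section 3 proves the hidden convexity and derives the algorithm, which is analyzed in Section 4. Section 5 treats groups of size two.

## 2. Notation and preliminary

We write $\|\cdot\|$ for the Euclidean and operator norms, and $u^\pm=\max(\pm u,0)$. A *cell* is a nonempty set on which $\operatorname{sgn}(Dx)$ takes a prescribed value. For $Z\subseteq\{1,\dots,r\}$, let $V_Z=\{x:D_ix=0,\ i\in Z\}$, and let $\Pi_Z$ be the orthogonal projection onto $V_Z$.

A cell with zero set $Z$ is convex and open in $V_Z$, and the function (1.2) is smooth on it. For (1.2), stationarity is measured by the gradient of this restriction. When $D=I$ this agrees with $\operatorname{dist}(0,\partial\mathcal E(x))$, by the subdifferential formula in [25, Section 2].

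The function $\psi$ is fixed and satisfies the following.

**Assumption 2.1.**

(i) $\psi:[0,\infty)\to[0,\infty)$ is concave, unbounded, and $C^3$ on $(0,\infty)$.

(ii) There are $q\in(0,1)$ and $C_0\ge1$ with $t^q/C_0\le\psi(t)\le C_0t^q$ on $[0,1]$.

(iii) $\psi''$ is strictly concave on $(0,\infty)$.

(iv) $\psi,\psi',\psi''$ can be evaluated at a rational $t>0$ with error $2^{-l}$ in time polynomial in $l$ and the length of $t$.

For rational $q$, both $t^q$ and $\log(1+t^q)$ qualify. They are nonlinear Bernstein functions [24, Chapter 3], so $\psi''''<0$.

**Remark 2.1.** We have $0<\psi'(t)\le\psi(t)/t$. Also $\psi'''\ge0$, since otherwise (iii) would give $\psi''(t)\to-\infty$ as $t\to\infty$. Hence $\psi'$, $|\psi''|$ and $\psi'''$ are nonincreasing, and
$$
|\psi''(t)|\le 2\psi'(t/2)/t,\qquad \psi'''(t)\le2|\psi''(t/2)|/t.
$$
All three are therefore $O(\tau^{-3})$ on $[\tau,\infty)$ for $\tau\le1$.

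A positive rational number is *moderate* if it can be computed from the input in polynomial time. In particular, its logarithm is polynomially bounded in absolute value. The next lemma follows from Cramer's rule and Gaussian elimination [15, Chapter 1].

**Lemma 2.1.** There is a moderate $H$, larger than $n,r,\|A\|,\|b\|,\|D\|,\|x^0\|$ and $\mathcal E(x^0)+1$, such that the following hold for every $Z$.

(i) $V_Z$ has a rational basis matrix $B$ with $\|u\|/H\le\|Bu\|\le H\|u\|$.

(ii) $\|x-\Pi_Zx\|\le H\max_{i\in Z}|D_ix|$ for all $x$.

(iii) If $A$ is injective on $V_Z$, then $\|x\|\le H\|Ax\|$ on $V_Z$. Otherwise $V_Z\cap\ker A$ contains a rational $v\ne0$ with $\|v\|\le H$ and every nonzero $|D_iv|$ at least $1/H$.

The objects $B,\Pi_Z,v$ are computable in polynomial time.

**Lemma 2.2** (ellipsoid method [15, Theorem 3.2.1]). Given $k$ and rationals $R\ge2$ and $\omega\in(0,1)$, there is an algorithm that issues queries $y_j\in\mathbb Q^k$ and receives arbitrary answers $g_j\in\mathbb Q^k\setminus\{0\}$. After $O(k^2\log R+k\log\omega^{-1})$ queries, the set
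$$
\{u:\|u\|\le R,\ \langle g_j,u-y_j\rangle\le0\text{ for all }j\}
$$
has volume at most $\omega$. The queries have polynomial length, and the running time is polynomial if the answers do too.

**Lemma 2.3** ([11]). The following problem is CLS-complete. Given a rational quadratic polynomial $P$ and $\delta>0$ in binary, find a $\delta$-KKT point $y\in[-1,1]^N$, meaning that $\partial_iP(y)\le\delta$ if $y_i>-1$ and $\partial_iP(y)\ge-\delta$ if $y_i<1$.

**Lemma 2.4.** For symmetric integer matrices $S$ whose principal minors are all odd, it is NP-hard to distinguish the cases

- (Y) $z^\top Sz\ge\|z\|^2$ for all $z\ge0$;
- (N) $z^\top Sz\le-1$ for some $z\ge0$ with $\sum_iz_i=1$.

*Proof.* Let $W$ be the adjacency matrix of a graph, let $k\ge1$, and put
$$
S=2(k+1)\big[(2k+1)(I+W)-2\,\mathbf 1\mathbf 1^\top\big]+I.
$$
The principal minors are odd because $S\equiv I\pmod2$. By the Motzkin–Straus theorem [21], the minimum of $z^\top(I+W)z$ over the simplex is the reciprocal of the stability number. So (Y) holds if that number is at most $k$. Otherwise the uniform distribution on a stable set of size $k+1$ gives (N). ∎

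## 3. Algorithm

In this section and the next, $\mathcal E$ is given by (1.2). We first describe its geometry and then turn that description into an algorithm.

**Lemma 3.1.** Let $x$ lie in a cell $\mathcal C$ with zero set $Z$, and let $0\ne v\in V_Z$. Put $h(s)=\mathcal E(x+sv)$ on the open interval $J=\{s:x+sv\in\mathcal C\}$.

(i) For every $s_0\in J$, we have $h''\le h''(s_0)$ on at least one entire side of $s_0$ in $J$. The inequality is strict there if $Dv\ne0$.

(ii) Let $s_1<s_2$ be in $J$, and suppose that $h$ exceeds $\max\{h(s_1),h(s_2)\}$ somewhere between them. Then either $J$ is bounded below and $h\le h(s_1)$ to the left of $s_1$, or $J$ is bounded above and $h\le h(s_2)$ to the right of $s_2$.

*Proof.* We have
$$
h''(s)=\|Av\|^2+\alpha\sum_{i\notin Z}(D_iv)^2\psi''(|D_i(x+sv)|).
$$
Each argument of $\psi''$ is affine on $J$. Thus $h''$ is concave, and strictly so if $Dv\ne0$. The sign of a supergradient of $h''$ at $s_0$ selects the side in (i).

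For (ii), let $s_0$ maximize $h$ on $[s_1,s_2]$. Then $h'(s_0)=0$ and $h''(s_0)\le0$. By (i), $h$ is concave on one side of $s_0$, say the right, and hence nonincreasing there. Since $h(s_2)<h(s_0)$, its slope beyond $s_2$ is bounded above by a negative number. As $h\ge0$, the interval $J$ is bounded above. ∎

**Theorem 3.2** (Hidden convexity). Let $\mathcal C$ be a cell.

(i) If $c$ is smaller than the infimum of $\mathcal E$ on the relative boundary of $\mathcal C$, then $\{x\in\mathcal C:\mathcal E(x)\le c\}$ is convex.

(ii) A stationary point in $\mathcal C$ with positive definite restricted Hessian is a strict local minimizer of $\mathcal E$ on $\mathbb R^n$. From every other stationary point in $\mathcal C$, a segment of strict descent leads to the relative boundary.

(iii) $\mathcal C$ contains at most one local minimizer.

*Proof.* Part (i) follows from Lemma 3.1(ii) and continuity.

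For (ii), let $x^*$ be stationary with positive definite restricted Hessian. It is then a strict local minimizer on $V_Z$. For $x$ near $x^*$, put $t=\max_{i\in Z}|D_ix|$. The fidelity and the terms with $i\notin Z$ are Lipschitz near $x^*$, so Lemma 2.1(ii) gives
$$
\mathcal E(x)\ge\mathcal E(\Pi_Zx)+\alpha t^q/C_0-O(t).
$$
This proves the first claim. At any other stationary point, some direction $v$ has $h'(0)=0$ and $h''(0)\le0$. Here $Dv\ne0$, since otherwise $h''=\|Av\|^2>0$. By Lemma 3.1(i), $h$ is strictly concave and strictly decreasing along one of the two rays. That ray leaves $\mathcal C$ because $h\ge0$.

For (iii), consider the line through two local minimizers. By (ii), $h''>0$ at both, and by concavity $h''>0$ between them. So $h'$ cannot vanish at both. ∎

**Remark 3.1.** A condition on the fourth derivative is necessary. Suppose that $\psi\in C^4$ and $\psi''''(t_0)>0$, which forces $\psi''(t_0)<0$. Write $x=(t_0+e+u,\,t_0+e-u)$. Choose the fidelity to cancel the second-order Taylor polynomial of the penalty and to add $Ke^2-\mu u^2$. For large $K$ and $\mu=0$, the point $e=u=0$ is a strict local minimizer. For small $\mu>0$ the fidelity is still convex, and there are two local minimizers nearby with opposite signs of $u$.

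The next lemma is a constructive form of the lower bound theory.

**Lemma 3.3** (Thresholding). There is a moderate $\tau\le1$ with the following property. If $\mathcal E(x)\le H$ and $0<|D_ix|\le3\tau$, then one can compute a set $Z$, containing $i$ and the zero set of $Dx$, such that
$$
\mathcal E(\Pi_Zx)\le\mathcal E(x)-\frac{\alpha}{2C_0}|D_ix|^q.
$$

*Proof.* Choose moderate $K$ and $\tau$ with
$$
K^{1-q}\ge4C_0^2rH^2,\qquad 3\tau K^r\le1,\qquad 2H^4(3\tau K^r)^{1-q}\le\alpha/(4C_0).
$$
Put $\sigma=|D_ix|$. One of the intervals $(\sigma K^j,\sigma K^{j+1}]$, $0\le j<r$, contains no $|D_lx|$. For this $j$, let $Z=\{l:|D_lx|\le\sigma K^j\}$ and $t=\max_{l\in Z}|D_lx|\ge\sigma$.

The projection moves $x$ by at most $Ht$. The fidelity grows by at most $2H^4t\le\alpha t^q/(4C_0)$. For $l\notin Z$ we have $|D_lx|>Kt$, so these terms grow in total by at most
$$
\alpha r\psi'(Kt)H^2t\le\alpha t^q/(4C_0).
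$$
The terms in $Z$ decrease by at least $\alpha t^q/C_0$. ∎

These facts suggest running a cutting-plane method in the current cell as if the sublevel set were convex. If that fails, we will recover an explicit line as in Lemma 3.1(ii), follow it toward the boundary, and threshold.

Let $x$ be the current point, with every nonzero $|D_ix|$ larger than $3\tau$, and let $Z$ be its zero set. Write $x=Bu^0$ with $u^0\in\mathbb R^k$, and define
$$
f(u)=\mathcal E(Bu),\qquad t_i(u)=\operatorname{sgn}(D_ix)D_iBu\quad(i\notin Z),\qquad \mathcal P_\tau=\{u:t_i(u)\ge\tau\ \forall i\notin Z\}.
$$
Put $R=(4H^3)^{n+2}$. By Remark 2.1, there is a moderate $M\ge H^2$ that bounds the first three derivatives of $f$ on $\mathcal P_{\tau/2}\cap\{\|u\|\le2R\}$, for every cell. Fix a moderate $\eta$ with $8\eta\le\min\{1,\alpha(\tau/2)^q/(2C_0)\}$, and set
$$
\lambda=\frac{\eta}{20R^2},\qquad \rho=\frac{\min\{\lambda,\tau\}}{4M},\qquad \delta=\frac{\lambda}{16}\min\Big\{\rho,\frac\varepsilon H\Big\},
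$$
$$
\theta=\frac{\delta}{4nM},\qquad \kappa=\frac{\theta\delta}{16n^2M},\qquad \zeta=\frac{\kappa\delta}{4R}.
$$
Values, gradients and Hessians of $f$ are computed with error at most $\zeta$ in norm. We write $\tilde f$ for the computed value.

An *exit point* is a point $u\in\mathcal P_\tau$ with $\min_it_i(u)\le2\tau$ and $\tilde f(u)\le\tilde f(u^0)+4\eta$. To *test a line* is to check whether an endpoint of its intersection with $\mathcal P_\tau$ is an exit point. The test succeeds whenever such an endpoint has $f\le f(u^0)+3\eta$.

Cuts must be taken at points of low objective value. For a query $y$ with $\|y\|\le R$, we define its *cut point* $z$ as follows. Let $y'$ be the last point of the segment $[u^0,y]$ in $\mathcal P_\tau$, and put
$$
\phi(s)=\tilde f(u^0+s(y'-u^0))-\tilde f(u^0)-\eta s.
$$
If $\phi(1)\le0$, set $z=y'$. Otherwise bisect $[0,1]$, maintaining $\phi(s_1)\le0<\phi(s_2)$ with $s_1<s_2$, until $s_2-s_1\le\eta/(16MR^2)$. Then set $z=u^0+s_1(y'-u^0)$.

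---

**Algorithm 1.** CTS$^2$: cutting planes with thresholding and support shrinking

Start with $x=x^0$. Whenever an exit point is found, go to Step 6.

1. Apply Lemma 3.3 until every nonzero $|D_ix|$ exceeds $3\tau$.
2. Form $Z,B,u^0,f$. If $V_Z=\{0\}$, return $0$.
3. If $A$ is not injective on $V_Z$, test the line through $x$ in the direction given by Lemma 2.1(iii).
4. Run the method of Lemma 2.2 with radius $R$ and volume $\kappa^k$. If a query has $\|y\|>R$, answer $y$. Otherwise compute its cut point $z$, check whether it is an exit point, and compute $g\approx\nabla f(z)$.
   - (a) If $\|g\|>\delta$, store $(z,g)$ and answer $g$.
   - (b) If $\|g\|\le\delta$, compute a symmetric $\tilde H\approx\nabla^2f(z)$. If some $v$ has $v^\top\tilde Hv<\lambda\|v\|^2$, test the line $z+\mathbb Rv$. If there is none, test the line through $z$ and $u^0$ (when they differ), and return $Bz$ unless this test succeeds.
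5. Among the stored pairs $(z_j,g_j)$, choose $(z_*,g_*)$ with least $\tilde f(z_*)$. Let $l$ maximize $|g_{*,l}|$, and put $w=z_*-\theta\operatorname{sgn}(g_{*,l})e_l$. For every $j$, test the line through $z_j$ and $w_j=w+2\kappa\operatorname{sgn}(g_j)$.
6. Round the coordinates of the exit point $u$ to multiples of $\zeta$, set $x=Bu$, and go to Step 1.

---

**Remark 3.2.** Permanent support shrinking with a threshold is taken from [12, 25]. The negative fourth derivative of $t^q$ was exploited in [13, 18]. In particular, [18] shows that local minimizers of the $\ell_2$-$\ell_q$ model have positive definite restricted Hessians. Lemma 3.1 is related to the analysis of cubic polynomials in [2], where $h''$ is affine. The idea of running a convex method until it yields a certificate of failure appears in [3, 6, 16]. The new point here is that such a certificate reduces the dimension, so at most $n$ of them are needed.

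## 4. Convergence analysis

Consider one pass through Steps 2–6, and put $c=f(u^0)$. We assume $c\le\mathcal E(x^0)$, which is verified inductively in Theorem 4.4. In the three lemmas below, $A$ is injective on $V_Z$. Lemma 2.1 then gives
$$
f(u)\le c+1\quad\Longrightarrow\quad\|u\|\le R.\tag{4.1}
$$

**Lemma 4.1.** Every cut point satisfies $f(z)\le c+2\eta$. If it is not an exit point, then the ball of radius $\rho$ about $z$ lies in $\mathcal P_\tau$, and $\langle g,y-z\rangle\ge0$.

*Proof.* By construction $\tilde f(z)\le\tilde f(u^0)+\eta$, which gives the first claim. If $z$ is not an exit point, it follows that every $t_i(z)>2\tau$. The inclusion of the ball follows from $M\rho\le\tau$.

If $\phi(1)\le0$, then $z=y'$ is interior to $\mathcal P_\tau$, so $z=y$. Otherwise let $h(s)=f(u^0+s(y'-u^0))$ and $\ell=s_2-s_1$. We have $|h''|\le4MR^2$ and $\eta/(32MR^2)\le\ell\le\eta/(16MR^2)$. The inequality $\phi(s_2)>\phi(s_1)$ yields
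$$
h'(s_1)\ge\eta-2\zeta/\ell-4MR^2\ell\ge\eta/2.
$$
Hence $\langle g,y'-u^0\rangle\ge\eta/2-2R\zeta>0$. Finally, $y-z$ is a nonnegative multiple of $y'-u^0$. ∎

**Lemma 4.2.** Step 4(b) either finds an exit point or returns $Bz$. In the second case, the current cell contains a strict local minimizer $Bu^*$ of $\mathcal E$ with $f(u^*)\le c$ and $\|z-u^*\|\le4\delta/\lambda$.

*Proof.* We have $\|\nabla f(z)\|\le2\delta$. Suppose first that a vector $v$ is found, and normalize it. Then $v^\top\nabla^2f(z)v\le2\lambda$. By Lemma 3.1(i), after possibly replacing $v$ by $-v$,
$$
f(z+sv)\le f(z)+2\delta s+\lambda s^2\le c+3\eta
$$
for $0\le s\le3R$, as long as $z+sv\in\mathcal P_\tau$. By (4.1), the ray leaves $\mathcal P_\tau$ before $s=3R$. So the test succeeds.

Otherwise $\tilde H\succeq\lambda I$, and $\nabla^2f\succeq(\lambda/2)I$ on the ball of radius $\rho$ about $z$. On the boundary of this ball,
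$$
f\ge f(z)-2\delta\rho+\lambda\rho^2/4>f(z).\tag{4.2}
$$
The minimizer $u^*$ of $f$ on the ball is therefore interior, and strong convexity gives $\|z-u^*\|\le4\delta/\lambda$. By Theorem 3.2(ii), $Bu^*$ is a strict local minimizer of $\mathcal E$.

Suppose that $f(u^*)>c$. Then $u^0$ lies outside the ball and $f(u^0)<f(z)$. By (4.2), $f$ exceeds both endpoint values somewhere on $[z,u^0]$. Lemma 3.1(ii) shows that the test of this line succeeds. Thus $f(u^*)\le c$ whenever $Bz$ is returned. ∎

**Lemma 4.3.** If Step 5 is reached, one of its tests succeeds.

*Proof.* Answers to queries with $\|y\|>R$ remove no point of the ball $\|u\|\le R$. So at least one pair has been stored.

Since $|g_{*,l}|\ge\delta/n$, every $u$ in the cube $w+[-2\kappa,2\kappa]^k$ satisfies
$$
f(u)\le f(z_*)-\theta\Big(\frac\delta n-\zeta\Big)+\frac{M\theta^2}2+2\kappa\sqrt nM\le f(z_*)-\frac{\theta\delta}{2n}<\min_jf(z_j).\tag{4.3}
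$$
The derivative bounds apply because the cube is within distance $\rho$ of $z_*$. The cube lies in $\mathcal P_\tau$ by Lemma 4.1, and in the ball $\|u\|\le R$ by (4.1).

The smaller cube $w+[-\kappa,\kappa]^k$ has volume greater than $\kappa^k$. By Lemma 2.2, one of its points $u$ satisfies $\langle g_j,u-y_j\rangle>0$ for a stored pair. Lemma 4.1 gives $\langle g_j,u-z_j\rangle>0$. Consequently $\langle g_j,w_j-z_j\rangle>\kappa\|g_j\|_1>\kappa\delta$, and
$$
\langle\nabla f(z_j),w_j-z_j\rangle>\kappa\delta-2R\zeta>0.
$$
Thus $f$ initially increases from $z_j$ toward $w_j$, while $f(w_j)<f(z_j)$ by (4.3). By Lemma 3.1(ii), this line has an endpoint in $\mathcal P_\tau$ with value at most $f(z_j)\le c+2\eta$. ∎

We can now prove the main result.

**Theorem 4.4.** Under Assumption 2.1, CTS$^2$ solves (LM) and (SP) for model (1.2) in a number of bit operations polynomial in the length of $(A,b,D,\alpha,x^0)$ and in $\log(1/\varepsilon)$. Its output $\hat x$ satisfies
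$$
\|\hat x-x^*\|\le\varepsilon,\qquad \operatorname{sgn}(D\hat x)=\operatorname{sgn}(Dx^*),
$$
where $x^*$ is a strict local minimizer of $\mathcal E$ with $\mathcal E(x^*)\le\mathcal E(x^0)$.

*Proof.* We may take $\varepsilon$ to be a power of two.

*Every pass returns or exits.* In Step 3, $Av=0$ and $Dv\ne0$. The line therefore meets $\mathcal P_\tau$ in an interval with at least one finite endpoint. On this interval $f$ is concave and nonnegative, so its minimum is attained at a finite endpoint, and the test succeeds. Lemmas 4.2 and 4.3 cover the remaining steps.

*Descent.* An exit point has value at most $c+5\eta$. After rounding, its value is at most $c+6\eta$, and its smallest $t_i$ lies in $[\tau/2,3\tau]$. The next application of Lemma 3.3 lowers the value by at least $8\eta$ and reduces $\dim V_Z$. Hence $c\le\mathcal E(x^0)$ in every pass, and there are at most $n+1$ passes.

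The rounding estimate requires $\|u\|\le R$. This follows from (4.1), except in Step 3. Passes that use Step 3 come first, because injectivity is inherited by subspaces. Each replaces $\|x\|$ by at most $(1+H^3)\|x\|+1$, so the choice of $R$ covers them too.

*Running time.* Successive projections onto nested subspaces amount to a single projection. Each pass therefore starts from one projection of $x^0$ or of a rounded point, and lengths do not accumulate. All parameters are moderate. A pass uses $O(n^2\log(R/\kappa))$ queries, each requiring $O(\log(MR/\eta))$ evaluations. The semidefiniteness test in Step 4(b), including the computation of $v$, is done by symmetric Gaussian elimination.

*Output.* If $V_Z=\{0\}$, the cell is $\{0\}$ and Theorem 3.2(ii) applies. Otherwise Lemma 4.2 gives $x^*=Bu^*$ with $\|\hat x-x^*\|\le4H\delta/\lambda\le\varepsilon$. The restricted gradient at $\hat x$ has norm at most $2H\delta\le\varepsilon$. Convexity on the ball gives $\mathcal E(\hat x)\le\mathcal E(x^*)+8\delta^2/\lambda\le\mathcal E(x^0)+\varepsilon$. ∎

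## 5. Groups of size two

We now consider (1.1) with $\psi(t)=t^q$, $\alpha=1$ and groups of size two. The rational exponents $q\in(0,1)$ and $p\ge1$ are fixed. The parameters of Sections 3 and 4 are no longer in use.

Any rational quadratic polynomial with positive definite Hessian can serve as the fidelity, up to a constant. Indeed, one completes squares and writes each positive rational weight $i/j=ij/j^2$ as a sum of rational squares, using the binary expansion of $ij$. Appending zero columns makes $A$ underdetermined, if desired, without affecting the reductions.

We use the notation
$$
T(s)=qs-\tfrac12q(1-q)s^2,\qquad \chi(s)=|1+s|^q-1-T(s),\qquad \beta=\binom q3>0.
$$
Then $\chi(s)=\beta s^3+O(s^4)$ near $0$, and $|\chi(s)|=O(\min\{|s|^3,s^2\})$ on $\mathbb R$.

The first lemma shows that a group of size two produces a positive quartic term, in contrast with Lemma 3.1.

**Lemma 5.1.** Let $p>1$. There are $a,v\in\mathbb R^2$ such that $\|a\|_p=1$, the function $\|\cdot\|_p^q$ is smooth near $a$, and $h(u)=\|a+uv\|_p^q+\|a-uv\|_p^q$ satisfies $h''(0)<0$ and
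$$
G(u):=h(u)-2-\tfrac12h''(0)u^2\ge c_0\min\{u^4,u^2\}\qquad(u\in\mathbb R)
$$
for some $c_0>0$. For $p=2$, one can take $a=(1,0)$ and $v$ rational.

*Proof.* Let $\varphi(u)=(1+|u|^p)^{q/p}$. For $u>0$ and $s=u^p$,
$$
\varphi''(u)=q\,s^{1-2/p}(1+s)^{q/p-2}\big[(p-1)-(1-q)s\big].
$$
This is negative exactly when $s>(p-1)/(1-q)$. On that interval, the derivative of $\log|\varphi''|$ with respect to $s$ has a quadratic numerator and changes sign from positive to negative. So it has exactly one zero there, and the zero is simple.

Hence $\varphi''$ attains a negative global minimum at some $u_0>0$, with $\varphi'''(u_0)=0$ and $\varphi''''(u_0)>0$. Since $\varphi'$ is locally absolutely continuous, the remainder of the second-order Taylor expansion of $\varphi$ at $u_0$ is convex. It is of exact order four at $u_0$ and grows quadratically at infinity. Thus $a=(1,u_0)$ and $v=(0,1)$ work after a common rescaling.

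For $p=2$, rotate $a$ to $(1,0)$. The inequalities survive a small perturbation of $v$: use Taylor's theorem for small $u$, the quadratic term for large $u$, and continuity in between. ∎

Write $G(u)=\gamma u^4+O(u^6)$, where $\gamma>0$. We next embed polynomials of the form
$$
F(\xi)=\sum_{i=1}^N\xi_i^4-2\sum_{(i,j)\in\Gamma}\xi_i^2\xi_j+F_2(\xi),\tag{5.1}
$$
where $\Gamma$ is a set of pairs with $i\ne j$, and $F_2$ is a rational polynomial of degree at most two with $F_2(0)=0$. We must control the whole sublevel set, so that an algorithm cannot escape by setting a group to zero.

**Lemma 5.2.** Let $p>1$. For each $F$ there is a moderate $R\ge1$ with the following property. Given a rational $\nu\in(0,1)$, one can construct an instance of (1.1), a point $x^0$, linear coordinates $(\xi,e)$ for $x-x^0$, and $\omega>0$ with polynomially bounded $|\log\omega|$, such that $\mathcal E(x)\le\mathcal E(x^0)+\omega$ implies $\|\xi\|\le R$ and
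$$
\mathcal E(x)-\mathcal E(x^0)\ge\omega\big(F(\xi)-\nu\|\xi\|^4\big)+\|e\|^2,\tag{5.2}
$$
$$
\|\nabla F(\xi)\|\le\nu\|\xi\|^3+\|\nabla\mathcal E(x)\|/\omega.\tag{5.3}
$$
Moreover, if $e=0$ and $\|\xi\|\le R$, then
$$
\mathcal E(x)-\mathcal E(x^0)\le\omega\big(F(\xi)+\nu\|\xi\|^4\big).\tag{5.4}
$$
For $p=2$ the data are rational and computable in polynomial time. For other $p$ they can be approximated to $l$ bits in time polynomial in $l$ and the input length.

*Proof.* Below, $C$ and $1/c$ denote quantities bounded by a fixed power of $2+N+\|F_2\|_1$, where $\|F_2\|_1$ is the sum of the absolute coefficients. We take rational $\lambda$ and $1/K$ of size $(\nu/C)^{l_0}$, for a sufficiently large constant $l_0$.

*Construction.* Every group of $x^0$ equals $a$. Define a linear displacement $\Lambda u$, for $u\in\mathbb R^N$, as follows.

- For each $i$, two groups are displaced by $u_iv$ and $-u_iv$.
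- For each $(i,j)\in\Gamma$, four groups are displaced by $\lambda sa$, where $s$ runs through $-u_j-u_i,\ -u_j+u_i,\ u_j,\ u_j$. The cubes of these four numbers sum to $-6u_i^2u_j$.

Then $c\|u\|\le\|\Lambda u\|\le C\|u\|$. Write $x-x^0=\Lambda u+e$ with $e\perp\operatorname{range}\Lambda$, and set
$$
\sigma=3\beta\lambda^3/\gamma,\qquad \xi=u/\sigma,\qquad \omega=\gamma\sigma^4,\qquad Q(u)=\omega F_2(u/\sigma).
$$
Let the fidelity be $Q(u)+K\|e\|^2$ minus the second-order Taylor polynomial of the penalty at $x^0$. Since $h''(0)<0$ and $T''<0$, its quadratic part is at least
$$
(c-C\sigma^2)\|u\|^2-C\|e\|(\|u\|+\|e\|)+K\|e\|^2,
$$
which is positive definite. If $\mathcal R$ denotes the Taylor remainder of the penalty, then
$$
\mathcal E(x)-\mathcal E(x^0)=\mathcal R(\Lambda u+e)+Q(u)+K\|e\|^2,\qquad \mathcal R(\Lambda u)=\sum_iG(u_i)+\sum_s\chi(\lambda s).
$$

*Transverse directions.* Put $m(u)=\min\{\|u\|^4,\|u\|^2\}$ and $t=\max\{\|u\|,\|e\|\}$. The difference $|\mathcal R(\Lambda u+e)-\mathcal R(\Lambda u)|$ is at most $Ct^2\|e\|$ when $t\le c$, by smoothness. It is at most $Ct^{2-q}\|e\|^q$ otherwise, because the penalty is $q$-Hölder. Young's inequality gives, for $0<\nu'<1$,
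$$
|\mathcal R(\Lambda u+e)-\mathcal R(\Lambda u)|\le\nu'm(u)+(C/\nu')^{2/q}\|e\|^2.\tag{5.5}
$$
We use this with $\nu'=c\nu$ for a small $c$. The last term is then at most $K\|e\|^2/2$.

*Confinement.* We have $\sum_iG(u_i)\ge c\,m(u)$, while
$$
\Big|\sum_s\chi(\lambda s)\Big|+|Q(u)|\le C\big(\min\{\sigma\|u\|^3,\lambda^2\|u\|^2\}+\sigma^2\|u\|^2+\sigma^3\|u\|\big).
$$
For a suitable $R\le C$, the inequality $\|u\|>R\sigma$ therefore implies
$$
\mathcal E(x)-\mathcal E(x^0)\ge c\,m(u)+K\|e\|^2/2>\omega.\tag{5.6}
$$

*Local comparison.* Let $\|u\|\le R\sigma$. By the choice of $\sigma$, the function $\mathcal R(\Lambda u)+Q(u)-\omega F(u/\sigma)$ is at most $C\lambda\|u\|^4$ in absolute value, and its gradient has norm at most $C\lambda\|u\|^3$. Together with (5.5), this proves (5.2) and (5.4).

On the sublevel set, (5.2) gives $\|e\|^2\le C\omega$, so the penalty is smooth there. The derivative in $e$ yields $K\|e\|\le\|\nabla\mathcal E\|+C\|u\|^2$. The derivative in $u$ then yields
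$$
\gamma\sigma^3\|\nabla F(\xi)\|\le C\|\nabla\mathcal E\|+Ct\|e\|+C\lambda\|u\|^3\le C\|\nabla\mathcal E\|+C(\lambda+K^{-1})\|u\|^3.
$$
Dividing by $\gamma\sigma^3$ proves (5.3).

For $p=2$, all Taylor coefficients at $a=(1,0)$ are rational. For other $p$, the constants involved are fixed algebraic numbers. ∎

**Theorem 5.3.** Consider the $\ell_2$-$\ell_{p,q}$ model with groups of size two.

(i) For $p\in\{1,2\}$, a polynomial-time algorithm for (LM) would imply $\mathrm P=\mathrm{NP}$.

(ii) For every rational $p\ge1$, problem (SP) is CLS-hard.

*Proof.* For (i) we use Lemma 2.4, following the copositivity approach of [1, 22]. In case (Y), the point $x^0$ will be the only point with value at most $\mathcal E(x^0)$. In case (N), every local minimizer with such a value will be at least a known moderate distance from $x^0$. Solving (LM) with one third of this distance as tolerance distinguishes the cases.

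For (ii) we use Lemma 2.3. We may assume that $P(0)=0$, that the absolute coefficients of $P$ sum to at most $1$, and that $\delta<1/4$. It suffices to produce a $3\delta$-KKT point.

**(1) Part (i) for $p=2$.** Let $S$ have order $N$. Put $\xi=(y,w)$, $z=(y_i^2)_i$ and $d=w-z$, and define
$$
F(\xi)=\|d\|^2+\sum_iw_i^4+\mu w^\top Sw.
$$
This has the form (5.1). For $I\subseteq\{1,\dots,N\}$, let $S^I$ have the rows of $S$ on $I$ and those of the identity elsewhere. Its determinant is odd, so its least singular value is at least a moderate $\kappa\le1$ independent of $I$. Choose a moderate $\mu\le\kappa/(3\|S\|^2)$, and apply Lemma 5.2 with a small moderate $\nu<\mu/(4N)$.

In case (Y), $w^\top Sw\ge\|z\|^2/2-3\|S\|^2\|d\|^2$. Hence $F(\xi)\ge\mu\|\xi\|^4/(4N)$. By (5.2), only $x^0$ has value at most $\mathcal E(x^0)$.

In case (N), let $z^0$ be a witness, and take $y_i=s\sqrt{z_i^0}$ and $w=s^2z^0$ with $s\to0$. By (5.4), $x^0$ is not a local minimizer. Any local minimizer in the sublevel set therefore has $t=\|\xi\|>0$ by (5.2), and $\|\nabla F(\xi)\|\le\nu t^3$ by (5.3).

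Suppose that $t$ is below a sufficiently small moderate number. The derivative in $w$ gives $\|d+\mu Sw\|\le3t^3$, that is,
$$
\|z-(I+\mu S)w\|\le3t^3.
$$
Since $\|z\|\le t^2$, we get $\|w\|\le8t^2$ and $\|y\|\ge t/2$. Then $\|z\|\ge t^2/(4\sqrt N)$, and so $\|w\|\ge t^2/(8\sqrt N)$.

Now let $I=\{i:|y_i|\ge\sqrt\nu\,t\}$. For $i\in I$, the identity $\partial F/\partial y_i=-4y_id_i$ gives $|d_i|\le\sqrt\nu\,t^2$. For $i\notin I$ we have $z_i\le\nu t^2$. Thus $|\mu(Sw)_i|$ on $I$, and $|w_i+\mu(Sw)_i|$ off $I$, are at most $(\sqrt\nu+3t)t^2$. Since $\mu\|S\|\le\kappa/2$,
$$
\tfrac\kappa2\|w\|\le\sqrt N(\sqrt\nu+3t)t^2/\mu.
$$
For small $\nu$ and $t$, this contradicts the lower bound on $\|w\|$. So $t$, and with it $\|x-x^0\|$, is at least a moderate number.

**(2) Part (ii) for $p>1$.** Let $J=\lceil C_1\log(1/\delta)\rceil$ for a large constant $C_1$, and put $\mu=2^{-10J}$. For each $i\le N$, introduce variables $w_{i,0},\dots,w_{i,J}$, and set $w_{i,J+1}=0$. Define
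$$
d_{i,l}=w_{i,l}-w_{i,l-1}^2,\qquad F=\mu P(w_{\cdot,0})+\sum_i\sum_{l=1}^{J+1}d_{i,l}^2.
$$
This has the form (5.1). Apply Lemma 5.2 with $\nu=\mu^2/(2R^4)$ and tolerance $\varepsilon\le\omega\mu^2/2$. A solution of (SP) then gives a point with $F\le\mu$ and $\|\nabla F\|\le\mu^2$.

If $p\ne2$, round the fidelity and $x^0$ to polynomially many bits. Since $\mathcal E$ grows quadratically by (5.6), a solution of the rounded instance with tolerance $\varepsilon/2$ solves the exact one with tolerance $\varepsilon$.

Let $U=\max_i|w_{i,0}|$. From $F\le\mu$ we get $|d_{i,l}|\le2\sqrt\mu\max\{1,U\}$. If $U\ge1+\delta$, then induction along a maximizing chain gives $w_{i,l}\ge U^2-\delta U\ge U$ for all $l\ge1$. This contradicts $w_{i,J+1}=0$. Thus $U<1+\delta$ and $|d_{i,l}|\le4\sqrt\mu$. The same argument gives $|w_{i,l}|<2$.

Fix $i$ and drop it from the notation. We have $\partial F/\partial w_l=2d_l-4w_ld_{l+1}$ for $1\le l\le J$, and $\partial F/\partial w_0=\mu\,\partial_iP-4w_0d_1$. Starting from $d_{J+1}=-w_J^2$, we obtain
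$$
\partial_iP=-w_0\Theta+O(4^J\mu),\qquad \Theta=2^{J+2}w_1\cdots w_{J-1}w_J^3/\mu.
$$
If $|w_J|\le5\sqrt\mu$, then $|\Theta|=O(4^J\sqrt\mu)$ and $|\partial_iP|\le\delta/2$.

Suppose instead that $|w_J|>5\sqrt\mu$. The recursion $|w_l|\le w_{l-1}^2+4\sqrt\mu$ shows that every $|w_l|>5\sqrt\mu$. As $w_l\ge-4\sqrt\mu$ for $l\ge1$, it follows that $\Theta>0$. Hence $\operatorname{sgn}(w_0)\,\partial_iP\le\delta/2$.

In this second case we also have $|w_0|>1-\delta$. Otherwise $1-|w_l|$ would grow by a factor of at least $5/4$ per step until $|w_l|\le1/2$. After that, $|w_l|$ would decay doubly exponentially to the level $5\sqrt\mu$. This takes $O(\log\delta^{-1}+\log J)<J$ steps.

Put $y_i=\operatorname{sgn}(w_{i,0})$ if $|w_{i,0}|>1-\delta$, and $y_i=w_{i,0}$ otherwise. Each partial derivative of $P$ changes by at most $2\delta$, so $y$ is a $\frac52\delta$-KKT point. The remaining slack allows $w$ to be computed approximately from $x$.

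**(3) A construction for $p=1$.** Write the $i$th group as $(1+e_i,u_i)$, let $x^0$ correspond to $e=u=0$, and put
$$
\Phi(e,u)=(|1+e|+|u|)^q-1-T(e+u)+Ke^2.
$$
From now on $c$, $C$ and $K$ depend only on $q$. For $|e|\le1/2$,
$$
\Phi(e,u)=\chi(e+|u|)+2qu^-\big(1-(1-q)e\big)+Ke^2.\tag{5.7}
$$
Since $\chi''>0$ on $(0,\infty)$, we have $\Phi(0,u)\ge c(u^-+\min\{|u|^3,u^2\})\ge c(u^-)^2$.

Let $t=\max\{|e|,|u|\}$. The quantity $|\Phi(e,u)-Ke^2-\Phi(0,u)|$ is at most $C|e|(t^2+u^-)$ if $t\le1/2$, and at most $C|e|^qt^{2-q}$ otherwise. For a large integer $K$, Young's inequality gives
$$
\Phi(e,u)\ge\tfrac12\Phi(0,u)+e^2.\tag{5.8}
$$
If $Q$ is a rational quadratic polynomial with small Hessian, then $\sum_i\Phi(e_i,u_i)+Q(u)$ is an instance of the model, up to a constant.

Suppose that $\operatorname{dist}(0,\partial\mathcal E(x))\le\varepsilon$, and that $\varepsilon$ and all $|e_i|,|u_i|,|\partial_iQ|$ are below a small constant. By (5.7), $u_i<0$ would give a partial derivative close to $-2q$. So $u\ge0$. The derivative in $e_i$ gives $|e_i|\le\varepsilon+Cu_i^2$. The subdifferential in $u_i$ then gives
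$$
\partial_iQ\ge-Cu_i^2-2\varepsilon,\qquad |\partial_iQ|\le Cu_i^2+2\varepsilon\quad\text{if }u_i>0.\tag{5.9}
$$

**(4) Part (i) for $p=1$.** Take $Q(u)=\sigma u^\top Su$, with $\sigma$ moderate and $\sigma\|S\|^2$ below a small constant. In case (Y), $u^\top Su\ge-2\|S\|^2\|u^-\|^2$. By (5.8), $x^0$ is then the unique global minimizer.

In case (N), the ray $u=sz^0$, $e=0$ shows that $x^0$ is not a local minimizer. Consider another stationary point near $x^0$. It has $u\ne0$; let $I$ be the support of $u$. By (5.9) with $\varepsilon=0$, we have $\sigma\|S_{II}u_I\|\le C\|u\|^2$. Since $\det S_{II}$ is odd, $\|u\|$ is at least a moderate number.

**(5) Part (ii) for $p=1$.** Use $2N$ groups, write $u=\omega^2(\xi,\xi')$, and set
$$
F=\mu P(\xi-\xi')+\sum_i(\xi_i+\xi_i'-1)^2,\qquad Q=\omega^5F,\qquad \varepsilon=\omega^5.
$$
Here $\mu=c\delta/N$ and $\omega=c\mu\delta/N$, with $c$ small. For $\Xi=(\xi,\xi')$,
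$$
F\ge\tfrac14\|\Xi^+\|^2-C\|\Xi^-\|^2-CN.
$$
Together with (5.8), this shows that a solution of (SP) has $\|\Xi\|^2\le CN$ and $\|e\|^2\le CN\omega^5$. Hence $\Xi\ge0$ and (5.9) applies.

With $s_i=2(\xi_i+\xi_i'-1)$, we obtain
$$
s_i+\mu\,\partial_iP\ge-\mu\delta,\qquad s_i-\mu\,\partial_iP\ge-\mu\delta.
$$
The first expression is at most $\mu\delta$ if $\xi_i>0$, and the second is at most $\mu\delta$ if $\xi_i'>0$. Adding the two inequalities shows that $\xi_i$ and $\xi'_i$ are not both zero. It follows that $|s_i|\le\delta$. Subtracting shows that $\partial_iP\le\delta$ if $\xi_i>0$, and $\partial_iP\ge-\delta$ if $\xi_i'>0$. Therefore $y_i=(\xi_i-\xi_i')/(\xi_i+\xi_i')$ defines a $3\delta$-KKT point. ∎

Reweighted $\ell_1$ methods commonly replace $|x_i|^q$ by the Lipschitz function $(|x_i|+\epsilon)^q$; see, for example, [19]. This replacement changes the complexity.

**Corollary 5.4.** For the model $\frac12\|Ax-b\|^2+\sum_i(|x_i|+\epsilon)^q$, problem (LM) is NP-hard and problem (SP) is CLS-hard, already for $\epsilon=1$.

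*Proof.* Repeat steps (3)–(5) above with the variables $e_i$ fixed at zero. ∎

## 6. Conclusions

Any point of the $\ell_2$-$\ell_q$ model, and more generally of model (1.2), can be improved to a strict local minimizer in polynomial time. Support shrinking, used in [25] to reduce the cost of an iteration, is here the mechanism that bounds the total work: every detected failure of convexity removes a dimension. For groups of size two, no method has the same guarantee for $p=1$ or $p=2$ unless $\mathrm P=\mathrm{NP}$.

These are worst-case results. CTS$^2$ uses the ellipsoid method and is not proposed as a practical competitor to FITS$^3$. The hard instances require exponentially fine tolerances, so they do not conflict with bounds polynomial in $1/\varepsilon$. We have not proved NP-hardness of (LM) for $p\notin\{1,2\}$.
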